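\documentclass[journal, onecolumn, 12pt]{IEEEtran}
\usepackage{amsmath,amsthm,amsfonts,cite}
\def\conv{\otimes}
\def\RR{{\mathbb{R}}}
\def\eps{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{The Cost of Strict Service Curves\\ in Fluid-Flow Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Service Curve Earliest Deadline First (SCED) divides the strict service curve of a link, without loss, into non-strict service curves for its flows. We determine the cost of making the per-flow guarantees strict as well, for unconstrained fluid-flow traffic at a link whose future capacity is unknown. For convex curves there is no cost. For $N$ superadditive curves, the best causal scheduler needs, in the worst case, a link that is exactly $N$ times faster. If the link must deliver its service in a fraction $1-\eps$ of the time allowed for the flows, the worst-case speedup is $N(1-\eps^{1/N})$, up to an additive term that is logarithmic in this value.
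\end{abstract}

\section{Introduction}
\label{sec:intro}

A scheduler at a shared link turns one service guarantee, that of the link, into separate guarantees for its flows. Service Curve Earliest Deadline First (SCED) \cite{SCED} does this without loss. By the fluid-flow analysis of Liebeherr \cite[Corollary~1]{Fluid}, preemptive SCED at a link with strict service curve $C$ guarantees minimum service curves $S_1,\ldots,S_N$ for arbitrary arrivals whenever
\begin{align}
\sum_{j=1}^N S_j(t) \le C(t) \, , \qquad \forall t \ge 0 \, .
\label{eq:sum}
\end{align}

The assumption and the conclusion of this result are of different kinds. The guarantee of the link is {\it strict}, meaning that it bounds the service in every interval with a backlog. The guarantees of the flows are not, and a flow that has been served ahead of its curve may afterwards be starved for a long time. The difference matters in hierarchical link sharing, where a flow is a class to be divided further, since the guarantee delivered at one level is then too weak to apply the result at the next level. One would like to know whether a better scheduler can deliver strict curves under~\eqref{eq:sum} and, if not, how much faster the link must be.

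Strict per-flow curves have been derived for particular schedulers, such as Generalized Processor Sharing (GPS) \cite{GPS} and Deficit Round-Robin \cite{DRR}. Closest to our setting, Burchard and Liebeherr \cite{GPS-BL} find the best strict curve of GPS for a variable-rate link with convex $C$ and concave arrival envelopes. In real-time scheduling, Feng and Mok \cite{FengMok} divide a latency-rate supply into latency-rate supplies with larger latencies. On the negative side, non-linear service curves can conflict with fairness \cite{HFSC}, and strictness is not preserved by concatenation or by taking residual service \cite{Bouillard}. Xu and Andersland \cite{Xu} characterize all schedules that meet a large class of guarantees, but for a server of constant capacity. We are not aware of an earlier result that quantifies the cost of strictness over all schedulers.

In this paper, we determine this cost for fluid-flow traffic without envelopes. Convex curves can be made strict under~\eqref{eq:sum}. For general superadditive curves, a causal scheduler needs a speedup of $N$ in the worst case, which is what it would need if it simply cut the link into $N$ equal parts. The cost drops quickly when some slack in time is available. If the link provides within time $(1-\eps)t$ what the flows are promised within time $t$, the worst-case speedup lies between $\Lambda - 1/e$ and $\Lambda + 2\ln(1+\Lambda)+11$, where $\Lambda = N(1-\eps^{1/N})$. For an unlimited number of flows, this is $(1+o(1))\ln(1/\eps)$ as $\eps \to 0$. The lower bounds already hold at a constant-rate link that suffers a single outage at an unknown time.

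Sec.~\ref{sec:model} describes the model. Sec.~\ref{sec:convex} treats convex curves. In Sec.~\ref{sec:lr} we find all strict guarantees that a latency-rate link can support and construct the hard instances. Sec.~\ref{sec:speedup} contains the bounds on the speedup. In Sec.~\ref{sec:known} we show that a constant speedup suffices on any finite horizon for which the capacity is known in advance.

\section{Strict Service Curves at a Variable-Rate Link}
\label{sec:model}

A {\it curve} is a non-decreasing function $F:\RR\to[0,\infty)$ that vanishes for $t \le 0$. We write $F(s,t)=F(t)-F(s)$ and $[x]^+=\max\{x,0\}$. The cumulative capacity of the link is a continuous curve $K$. Following \cite{GPS-BL}, we say that $K$ {\it complies} with a curve $C$ if $K(s,t)\ge C(t-s)$ for all $0\le s\le t$.\footnote{In \cite{Fluid}, the bound is required only while the link is backlogged. The link is always backlogged in our lower bounds. In our constructions, it can be kept backlogged with dummy traffic.}

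The arrivals of flow $j\in\{1,\ldots,N\}$ are an arbitrary left-continuous curve $A_j$. A scheduler produces departure curves $D_j\le A_j$ with $\sum_j D_j(s,t)\le K(s,t)$ for all $s \le t$. It is {\it causal} if the departures up to time $t$ are determined by the arrivals and the capacity up to time $t$. It may know $C$ and all service curves, and it may leave capacity unused.

A curve $S_j$ is a {\it strict service curve} for flow $j$ if $D_j(s,t)\ge S_j(t-s)$ whenever $A_j>D_j$ throughout $(s,t]$. We call $S_1,\ldots,S_N$ {\it strictly schedulable on $C$} if one causal scheduler makes them strict service curves for all arrivals and all $K$ that comply with $C$. Throughout, we set $S=\sum_j S_j$.

A strict guarantee applies to each part of a backlogged interval, and so it promises $S_j(a)+S_j(b)$ in an interval of length $a+b$. For this reason, strict curves are normalized to be {\it superadditive}, that is, $S_j(a+b)\ge S_j(a)+S_j(b)$ for $a,b\ge0$ \cite{GPS-BL}. Convex curves and staircases $b\lfloor t/p\rfloor$ are superadditive.

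Our schedulers reserve a part of the capacity for each flow, without looking at the arrivals.

\begin{lemma}
\label{lemma:reserve}
Suppose that every $K$ that complies with $C$ is assigned curves $K_1,\ldots,K_N$, where $K_j(t)$ depends only on $K$ up to time $t$, such that for all $0\le s\le t$
\begin{align}
\textstyle\sum_j K_j(s,t) & \le K(s,t) \, , \label{eq:R1}\\
K_j(s,t) & \ge S_j(t-s) \, , \qquad j=1,\ldots,N \, . \label{eq:R2}
\end{align}
Then $S_1,\ldots,S_N$ are strictly schedulable on $C$.
\end{lemma}
Each $K_j$ is continuous by~\eqref{eq:R1} and complies with $S_j$ by~\eqref{eq:R2}. It can therefore serve as the link for the next level of a hierarchy.
\begin{proof}
Serve flow $j$ as a separate queue with capacity $K_j$, so that
\[
D_j(t)=K_j(t)+\min_{0\le u\le t}\{A_j(u)-K_j(u)\} \, .
\]
The minimum exists since $A_j-K_j$ is lower semicontinuous. We have $D_j\le A_j$ and $0\le D_j(s,t)\le K_j(s,t)$, so this is a causal scheduler. A minimizer $u$ for time $t$ is also a minimizer for every time in $[u,t]$. In particular, $D_j(u)=A_j(u)$. If flow $j$ is backlogged throughout $(s,t]$, it follows that $u\le s$, and hence $D_j(s,t)=K_j(s,t)\ge S_j(t-s)$.
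\end{proof}

We will twice use a standard fact from convex analysis. Let $f(u,x)$ be continuous on $[0,\infty)\times\RR$ and convex in $x$, with right derivative $f'(u,x)$ in $x$. Let $H(t,x)=\max_{0\le u\le t}f(u,x)$, and let $u(t,x)$ be the largest maximizer. Then $u(t,x)$ is non-decreasing in $t$ and upper semicontinuous, hence measurable, in $x$. Since $f'(u(t,x),x)$ is a subgradient of the convex function $H(t,\cdot)$ at $x$, we have
\begin{align}
H(t,X)-H(t,0)=\int_0^X f'\bigl(u(t,x),x\bigr)\,dx \, .
\label{eq:envelope}
\end{align}

\section{Strict Guarantees for Convex Curves}
\label{sec:convex}

SCED deadlines are computed from arrivals, and a flow with a large backlog can get far ahead of them. This cannot happen if SCED is applied to artificial {\it tokens} that arrive at a constant rate. If tokens arrive at rate $\mu$ and wait at most $a$, then at least $\mu[t-s-a]^+$ of them are served in every interval $(s,t]$. A convex curve is a superposition of such latency-rate curves. We can therefore give each flow a family of token sources and reserve for it the capacity that its tokens consume. The idea of treating a supply guarantee as a workload for the parent is familiar from hierarchical real-time scheduling \cite{FengMok,ShinLee}. Here it gives the following result.

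\begin{theorem}
\label{theorem:convex}
Convex curves $S_1,\ldots,S_N$ that satisfy~\eqref{eq:sum} are strictly schedulable on $C$.
\end{theorem}
The curve $C$ need not be convex. If $C$ is continuous and superadditive, then~\eqref{eq:sum} is also necessary, as is seen by taking $K=C$ and keeping all flows backlogged. The proof gives the reservations in closed form and does not rely on the token picture.
\begin{proof}
Let $r_j$ be the right derivative of $S_j$, and let $r=\sum_j r_j$. These functions are non-decreasing and vanish for negative arguments. Apply~\eqref{eq:envelope} with $f(u,x)=S(x-u)+K(u)$, for which $H(t,0)=K(t)$, and define
\[
K_j(t)=\int_0^\infty \bigl[r_j(x)-r_j(x-u(t,x))\bigr]\,dx \, .
\]
The integrand vanishes at $t=0$, is non-decreasing in $t$, and depends only on $K$ up to time $t$. For $s\le t$ and $X>0$, we get from~\eqref{eq:envelope} that
\begin{align*}
\int_0^X \bigl[r(x-u(s,x))-r(x-u(t,x))\bigr]\,dx
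& = H(s,X)-K(s)-H(t,X)+K(t) \\
& \le K(s,t) \, ,
\end{align*}
since $H(s,X)\le H(t,X)$. Letting $X\to\infty$ shows that the $K_j$ are finite and satisfy~\eqref{eq:R1}.

For $x\le t$ and $0\le u\le t$, condition~\eqref{eq:sum} gives $S(x-u)\le C(t-u)\le K(u,t)$. Thus $f(u,x)\le K(t)=f(t,x)$, which means that $u(t,x)=t$. Therefore,
\begin{align*}
K_j(s,t) & \ge \int_s^t \bigl[r_j(x-u(s,x))-r_j(x-u(t,x))\bigr]\,dx \\
& = \int_s^t r_j(x-u(s,x))\,dx \\
& \ge \int_s^t r_j(x-s)\,dx \ = \ S_j(t-s) \, .
\end{align*}
The first line restricts the range of a non-negative integrand. The second uses $u(t,x)=t$, and the third uses $u(s,x)\le s$. This is~\eqref{eq:R2}, and Lemma~\ref{lemma:reserve} completes the proof.
\end{proof}

The theorem extends to non-convex curves if we concede a factor of two in time.
\begin{corollary}
\label{coro:two}
Superadditive curves with $\sum_j S_j(2t)\le C(t)$ for all $t \ge 0$ are strictly schedulable on~$C$.
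\end{corollary}
\begin{proof}
The function $F_j(t)=\sup_{s>0}\,[2t/s-1]^+S_j(s)$ is convex and non-decreasing. For $t>0$, the choice $s=t$ gives $F_j(t)\ge S_j(t)$. Since $[2t/s-1]^+\le\lfloor 2t/s\rfloor$, superadditivity gives $F_j(t)\le S_j(2t)$. Now apply Theorem~\ref{theorem:convex} to $F_1,\ldots,F_N$.
\end{proof}

\section{Schedulability Condition at a Latency-Rate Link}
\label{sec:lr}

Without convexity, condition~\eqref{eq:sum} is far from sufficient. We show this at a latency-rate link, where the strictly schedulable curves can be described completely.

\begin{theorem}
\label{theorem:lr}
Let $C(t)=R[t-T]^+$ with $R>0$ and $T\ge0$. Curves $S_1,\ldots,S_N$ are strictly schedulable on $C$ if and only if there are rates $x_j\ge0$ with $\sum_j x_j\le R$ such that
\begin{align}
S_j(t)\le x_j[t-T]^+ \, , \qquad \forall t\ge0 \, , \ j=1,\ldots,N \, .
\label{eq:lr}
\end{align}
The condition remains necessary if the link is known to run at rate $R$ except for at most one outage of length $T$.
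\end{theorem}
The curves on the right of~\eqref{eq:lr} are guaranteed by GPS with weights $x_j$. Hence, for unconstrained arrivals at a latency-rate link, no causal scheduler offers strict curves that GPS cannot offer.
\begin{proof}
Sufficiency follows from Lemma~\ref{lemma:reserve} with $K_j=(x_j/R)K$.

For necessity, let $A_j(t)=2Rt$, so that every flow is backlogged at all times $t>0$. Let $G_j$ be the departures of flow $j$ when $K(t)=Rt$. Set $x_j=\liminf_{t\to\infty}G_j(t)/t$, and note that $\sum_j x_j\le R$.

For $\tau\ge0$, let $K^\tau$ have rate zero on $(\tau,\tau+T]$ and rate $R$ elsewhere. This capacity complies with $C$. By causality, its departures agree with $G_j$ up to time $\tau$, and there are no departures during the outage. The guarantee for the interval $(\tau-v,\tau+T]$ therefore reads
\[
G_j(\tau-v,\tau)\ge S_j(T+v) \, , \qquad 0\le v\le\tau \, .
\]
With $v=0$ we get $S_j(T)=0$. For $v>0$, we add the inequalities for $\tau=v,2v,\ldots$ and obtain $G_j(t)\ge\lfloor t/v\rfloor S_j(T+v)$. Thus $x_j\ge S_j(T+v)/v$, which is~\eqref{eq:lr}.
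\end{proof}

A flow that is promised $b$ bits in every interval of length $T+v$ must thus be served at an average rate of $b/v$ forever, because the outage may begin at any moment. When $b$ and $v$ are both small, the flow contributes little to~\eqref{eq:sum} and still ties up a large rate. The next lemma packs many such flows under one latency-rate curve.

\begin{lemma}
\label{lemma:stairs}
Let $1=p_0<p_1<\ldots<p_N\le2$, and let $S_j(t)=(p_j-p_{j-1})\lfloor t/p_j\rfloor$ for $t \ge 0$. Then $S(t)\le[t-1]^+$ for all $t\ge0$.
\end{lemma}
\begin{proof}
Since $\lfloor t/p\rfloor$ is non-increasing in $p$,
\[
S(t)\le\int_1^2\lfloor t/p\rfloor\,dp=\sum_{k\ge1}\min\bigl\{[t/k-1]^+,1\bigr\} \, .
\]
The right side equals $[t-1]^+$ for $t\le2$. It equals $t/2$ on $[2,3]$ and $5t/6-1$ on $[3,4]$. For $t\ge4$, the integral is at most $t\ln2$. In each of the last three cases, the value is at most $t-1$.
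\end{proof}

As an example, take $S_1(t)=0.1\lfloor t/1.1\rfloor$, $S_2(t)=0.9\lfloor t/2\rfloor$, and $C(t)=R[t-1]^+$. By Lemma~\ref{lemma:stairs}, the SCED condition~\eqref{eq:sum} holds with $R=1$. Strict guarantees require $x_1\ge1$ and $x_2\ge0.9$, and so $R\ge1.9$. Since the right side of~\eqref{eq:lr} is continuous, nothing changes if the staircases are made left-continuous, as is the convention in~\cite{Fluid}.

\section{Speedup for General Service Curves}
\label{sec:speedup}

We now strengthen~\eqref{eq:sum} by a speedup $\rho>0$ and a relative time slack $0\le\eps<1$, and require
\begin{align}
\rho\sum_{j=1}^N S_j(t)\le C\bigl((1-\eps)t\bigr) \, , \qquad \forall t\ge0 \, .
\label{eq:speedup}
\end{align}
Let $\rho^*(N,\eps)$ be the infimum of those $\rho$ for which~\eqref{eq:speedup} implies strict schedulability, for every curve $C$ and all superadditive curves $S_1,\ldots,S_N$. Our bounds involve the function
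\[
\Lambda_N(\eps)=N\bigl(1-\eps^{1/N}\bigr) \, .
\]
For $a,b\in(0,1]$, the inequalities $1-x\le\ln(1/x)$ and $1-xy\le(1-x)+(1-y)$ on $(0,1]$ give
\begin{align}
\Lambda_N(a)\le\ln(1/a) \, , \qquad \Lambda_N(ab)\le\Lambda_N(a)+\Lambda_N(b) \, .
\label{eq:Lambda}
\end{align}

\subsection{Preliminary Results}

The lower bound will come from Sec.~\ref{sec:lr}. To match it for arbitrary $C$, we need a new scheduler. It slices the capacity of the link into layers according to rate, and it shares each layer with its own set of weights. We begin by expressing the guarantees as rates. For $d>0$, let
\[
w_j(d)=\sup_{0<s\le d}\frac{S_j(s)}{s} \, , \qquad W(d)=\sum_j w_j(d) \, .
\]
These functions are non-decreasing, and $S_j(d)\le w_j(d)\,d$.

\begin{lemma}
\label{lemma:rates}
If the $S_j$ are superadditive, then for all $d>0$ and $v\ge0$,
\[
S(v)\ge W(d)\,v-S(d) \qquad\text{and}\qquad S(d)\le W(d)\,d\le2S(d) \, .
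\]
\end{lemma}
\begin{proof}
For $0<s\le d$, the estimate in the usual proof of Fekete's lemma gives
\[
S_j(v)\ge\lfloor v/s\rfloor S_j(s)\ge v\,\frac{S_j(s)}{s}-S_j(d) \, .
\]
Take the supremum over $s$ and sum over $j$. Setting $v=d$ gives $W(d)\,d\le2S(d)$, which also shows that $W(d)$ is finite.
\end{proof}

Next we define the layers. If the link carried only a probe flow with constant arrival rate $y\ge0$, its output would be
\[
P_y(t)=\min_{0\le u\le t}\{yu+K(u,t)\} \, .
\]
Let $\tau(t,y)$ be the largest minimizer. It is non-decreasing in $t$, and~\eqref{eq:envelope} with $f(u,y)=K(u)-yu$ gives $P_y(t)=\int_0^y\tau(t,z)\,dz$. Hence, for $s\le t$ and $0 \le a\le b$,
\begin{align}
P_b(s,t)-P_a(s,t)=\int_a^b\bigl[\tau(t,y)-\tau(s,y)\bigr]\,dy \, ,
\label{eq:layers}
\end{align}
where the integrand is non-negative. We think of~\eqref{eq:layers} as the capacity during $(s,t]$ in the layers between the rates $a$ and $b$.

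\begin{lemma}
\label{lemma:probe}
If $K$ complies with $C$, then for all $y\ge0$ and $0\le s\le t$,
\begin{itemize}
\item[(a)] $P_y(s,t)\le K(s,t)$,
\item[(b)] $P_y(s,t)\ge\min_{s\le u\le t}\{y(u-s)+K(u,t)\}$,
\item[(c)] $P_y(s,t)\le y(t-s)+\sup_{v\ge0}\{yv-C(v)\}$.
\end{itemize}
\end{lemma}
\begin{proof}
Part~(a) holds because $P_y(t)-K(t)=\min_{0 \le u\le t}\{yu-K(u)\}$ is non-increasing in $t$. For~(b), let $u=\tau(t,y)$. If $u\ge s$, we use $P_y(s)\le ys$ to get $P_y(s,t)\ge y(u-s)+K(u,t)$. If $u<s$, we use $P_y(s)\le yu+K(u,s)$ to get $P_y(s,t)\ge K(s,t)$, which is the term of the minimum at $s$. For~(c), we combine $P_y(t)\le yt$ with
\[
P_y(s)\ge\inf_{0\le v\le s}\{y(s-v)+C(v)\}\ge ys-\sup_{v\ge0}\{yv-C(v)\} \, . \qedhere
\]
\end{proof}

If the $S_j$ are superadditive and $C\ge S$, Lemma~\ref{lemma:rates} gives $W(d)\,v-C(v)\le S(d)\le W(d)\,d$ for all $v \ge 0$. By Lemma~\ref{lemma:probe}(c), the layers below $W(d)$ then hold only a limited amount of capacity in an interval of length $d=t-s>0$, namely
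\begin{align}
P_{W(d)}(s,t)\le2\,W(d)\,d \, .
\label{eq:low}
\end{align}

Given measurable weights $\phi_j(y)\ge0$ with $\sum_j\phi_j(y)\le1$, we define the {\it layered reservations}
\begin{align}
K_j(t)=\int_0^\infty\phi_j(y)\,\tau(t,y)\,dy \, .
\label{eq:layered}
\end{align}
They are non-decreasing and depend only on the past of $K$. They satisfy~\eqref{eq:R1} by Lemma~\ref{lemma:probe}(a) and~\eqref{eq:layers}, with $a=0$ and $b\to\infty$.

It remains to choose the weights. To meet its guarantee for intervals of length $d$, flow $j$ will claim a weight proportional to $w_j(d)/W(d)$ in the layers between $W(d)$ and $\lambda W(d)$, for some $\lambda>1$. Its largest claim on layer $y>0$ is
\[
\phi_j^\lambda(y)=\sup\Bigl\{\frac{w_j(d)}{W(d)} \ \Big|\ d>0 \, , \ W(d)<y<\lambda W(d)\Bigr\} \, ,
\]
with $\sup\emptyset=0$. This function is lower semicontinuous, and so it is measurable. Different flows may make their largest claims for different values of $d$. The following lemma bounds the total.

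\begin{lemma}
\label{lemma:claims}
For all $y>0$ and $\lambda>1$, we have $\sum_j\phi_j^\lambda(y)\le1+\Lambda_N(1/\lambda)$.
\end{lemma}
\begin{proof}
Let $a=y/\lambda$. It suffices to bound $\sum_j w_j(d_j)/W(d_j)$ for any $d_1,\ldots,d_N$ with $a<W(d_j)<\lambda a$. Number the flows so that $d_1\le\ldots\le d_N$, and set
\[
V_j=\sum_{i\le j}w_i(d_i) \, , \qquad U_j=\max\{a,V_j\} \, , \qquad L_j=\min\{a,V_j\} \, ,
\]
with $V_0=0$. Since each $w_i$ is non-decreasing, $V_j\le W(d_j)$, and hence $U_j\le W(d_j)<\lambda a$. We obtain
\begin{align*}
\sum_{j=1}^N\frac{w_j(d_j)}{W(d_j)}
& \le \sum_{j=1}^N\frac{V_j-V_{j-1}}{U_j} \\
& = \sum_{j=1}^N\frac{L_j-L_{j-1}}{U_j}+\sum_{j=1}^N\Bigl(1-\frac{U_{j-1}}{U_j}\Bigr) \\
& \le 1+N\bigl(1-(U_0/U_N)^{1/N}\bigr) \, .
\end{align*}
The second line uses $V_j=U_j+L_j-a$. In the third line, the first sum is at most one because $U_j\ge a$ and the $L_j$ increase from $0$ to at most $a$. The second sum is bounded by the inequality of arithmetic and geometric means. The claim follows from $U_0/U_N\ge1/\lambda$.
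\end{proof}

\subsection{Main Result}

\begin{theorem}
\label{theorem:main}
For every $N\ge1$,
\[
\rho^*(N,0)=N \, .
\]
For $0<\eps<1$ and $\Lambda=N(1-\eps^{1/N})$,
\begin{align}
\Lambda-\frac1e \ \le \ (1-\eps)\Lambda \ \le \ \rho^*(N,\eps) \ \le \ \Lambda+2\ln(1+\Lambda)+11 \, .
\label{eq:main}
\end{align}
The lower bounds hold already for staircase curves at a latency-rate link.
\end{theorem}
The ratio of the bounds in~\eqref{eq:main} tends to one whenever $\Lambda\to\infty$, no matter how $N$ and $\eps$ are related. The value $\Lambda$ is close to $N$ for $N\ll\ln(1/\eps)$, and close to $\ln(1/\eps)$ for $N\gg\ln(1/\eps)$. In comparison, SCED achieves non-strict guarantees with $\rho=1$ and $\eps=0$. The lower bounds cover all causal schedulers, including work-conserving and packet-level ones.

\begin{proof}
{\bf Lower bound:} Let $0<\eps<1$, and let $\rho$ be such that~\eqref{eq:speedup} always implies strict schedulability. Set
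\[
T=1-\eps \, , \qquad R=\frac{\rho}{1-\eps} \, , \qquad p_j=T+\eps^{1-j/N} \, , \quad j=0,\ldots,N \, .
\]
Then $1=p_0<\ldots<p_N=2-\eps$. Take $C(t)=R[t-T]^+$ and the staircases of Lemma~\ref{lemma:stairs}. Since $C((1-\eps)t)=\rho[t-1]^+$, condition~\eqref{eq:speedup} holds, and so the staircases are strictly schedulable. Evaluating~\eqref{eq:lr} at $t=p_j$ gives
\[
x_j\ge\frac{p_j-p_{j-1}}{p_j-T}=1-\eps^{1/N} \, .
\]
Summing over $j$ yields $R\ge\Lambda$, that is, $\rho\ge(1-\eps)\Lambda$. The first inequality in~\eqref{eq:main} follows from $\eps\Lambda\le\eps\ln(1/\eps)\le1/e$.

\medskip
{\bf No slack:} Condition~\eqref{eq:speedup} with $\eps>0$ implies the same condition with $\eps=0$. Hence $\rho^*(N,0)\ge(1-\eps)\Lambda_N(\eps)$ for all $\eps\in(0,1)$, and the right side tends to $N$ as $\eps\to0$. Conversely, for $\rho=N$, the reservations $K_j=K/N$ satisfy the assumptions of Lemma~\ref{lemma:reserve}.

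\medskip
{\bf Upper bound:} Let $0<\eps<1$, and let~\eqref{eq:speedup} hold with $\rho=\Lambda+2\ln(1+\Lambda)+11$. In particular, $C\ge\rho S$. Since $\rho\le11(1+\Lambda)$ and $2\ln11<5$, we have
\begin{align}
\rho-4\ge\Lambda+2\ln\rho+2 \, .
\label{eq:rho}
\end{align}
We use the layered reservations~\eqref{eq:layered} with the weights
\[
\phi_j=\frac{\phi_j^{\rho/\eps}+\phi_j^{\rho}}{\rho-4} \, .
\]
By Lemma~\ref{lemma:claims} and~\eqref{eq:Lambda}, the numerators add up to at most $2+\Lambda_N(\eps/\rho)+\Lambda_N(1/\rho)\le2+\Lambda+2\ln\rho$. With~\eqref{eq:rho} we get $\sum_j\phi_j\le1$, and therefore~\eqref{eq:R1} holds.

To verify~\eqref{eq:R2}, fix an interval $(s,t]$ of length $d>0$, and abbreviate $W=W(d)$ and $w_j=w_j(d)$. If $W=0$, then $S_j(d)=0$ and there is nothing to show. Otherwise, we apply Lemma~\ref{lemma:probe}(b) at two rates.

First, let $y=\rho W/\eps$ and $u\in[s,t]$. If $u-s\le\eps d$, then $K(u,t)\ge C((1-\eps)d)\ge\rho S(d)$. If $u-s>\eps d$, then $y(u-s)\ge\rho Wd\ge\rho S(d)$. Hence
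\begin{align}
P_{\rho W/\eps}(s,t)\ge\rho S(d) \, .
\label{eq:high}
\end{align}
Second, let $y=\rho W$. For every $u\in[s,t]$, Lemma~\ref{lemma:rates} gives $K(u,t)\ge\rho S(t-u)\ge y(t-u)-\rho S(d)$. Hence
\begin{align}
P_{\rho W}(s,t)\ge\rho Wd-\rho S(d) \, .
\label{eq:mid}
\end{align}
Putting the estimates together, we find
\begin{align*}
K_j(s,t) & = \frac{1}{\rho-4}\int_0^\infty\bigl(\phi_j^{\rho/\eps}(y)+\phi_j^\rho(y)\bigr)\bigl[\tau(t,y)-\tau(s,y)\bigr]\,dy \\
& \ge \frac{w_j}{(\rho-4)W}\Bigl(P_{\rho W/\eps}(s,t)+P_{\rho W}(s,t)-2P_W(s,t)\Bigr) \\
& \ge \frac{w_j}{(\rho-4)W}\bigl(\rho Wd-4Wd\bigr) \\
& = w_j\,d \ \ge \ S_j(d) \, .
\end{align*}
The second line uses $\phi_j^\lambda\ge w_j/W$ on the interval $(W,\lambda W)$, together with~\eqref{eq:layers}. The third line inserts~\eqref{eq:high}, \eqref{eq:mid}, and~\eqref{eq:low}, and the terms $\rho S(d)$ cancel. Thus~\eqref{eq:R2} holds, and the curves are strictly schedulable by Lemma~\ref{lemma:reserve}.
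\end{proof}

\section{Links with Known Capacity}
\label{sec:known}

The lower bound exploits that the scheduler does not know when the outage begins. We now show that the growth with $N$ is due to this uncertainty. A scheduler that knows $K$ can form layers both forward and backward in time, and it then needs only a bounded range of layers for each interval length.

\begin{theorem}
\label{theorem:known}
Let $S_1,\ldots,S_N$ be superadditive with $22\sum_jS_j\le C$. For every $h>0$ and every $K$ that complies with $C$, there are non-decreasing functions $K_1,\ldots,K_N$, depending on all of $K$ on $[0,h]$, that satisfy~\eqref{eq:R1} and~\eqref{eq:R2} for $0\le s\le t\le h$.
\end{theorem}
By the proof of Lemma~\ref{lemma:reserve}, these reservations give strict guarantees on $[0,h]$ without knowledge of future arrivals. We have not tried to optimize the constant.
\begin{proof}
The time-reversed capacity $\tilde K(t)=K(h-t,h)$ complies with $C$ on $[0,h]$. Denote its probe outputs by $\tilde P_y$. The weights $\phi_j=\frac27\phi_j^{11}$ add up to at most $\frac27(1+\ln11)<1$, by Lemma~\ref{lemma:claims} and~\eqref{eq:Lambda}. Let $G_j$ and $\tilde G_j$ be the layered reservations~\eqref{eq:layered} with these weights for $K$ and for $\tilde K$. Define $K_j$ by $K_j(0)=0$ and
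\[
K_j(s,t)=\tfrac12\bigl(G_j(s,t)+\tilde G_j(h-t,h-s)\bigr) \, .
\]
Then~\eqref{eq:R1} holds. Let $d=t-s>0$, $W=W(d)$, and $y=11W$, where we may again assume $W>0$. By Lemma~\ref{lemma:probe}(b), there are $u,v\in[s,t]$ with
\[
P_y(s,t)+\tilde P_y(h-t,h-s)\ge y(u-s)+K(u,t)+y(t-v)+K(s,v) \, .
\]
If $u>v$, the right side is at least $yd=11Wd$. If $u\le v$, it is at least $K(s,t)\ge22S(d)\ge11Wd$, by Lemma~\ref{lemma:rates}. By~\eqref{eq:low}, the layers below $W$ account for at most $2Wd$ in each direction. Since $\phi_j\ge\frac27w_j(d)/W$ on $(W,11W)$, we conclude from~\eqref{eq:layers} that
\[
K_j(s,t)\ge\frac12\cdot\frac27\cdot\frac{w_j(d)}{W}\,(11-4)\,Wd=w_j(d)\,d\ge S_j(d) \, . \qedhere
\]
\end{proof}

\section{Conclusions}

The envelope-free schedulability condition of fluid-flow SCED supports strict guarantees for convex curves. For superadditive curves, the worst-case speedup needed by the best causal scheduler is $N$. A relative time slack $\eps$ reduces it to about $N(1-\eps^{1/N})$, and a factor of two in time removes the need for any speedup. Our constructions are fluid-flow schedulers that may leave capacity unused and make no use of traffic envelopes. We leave open how much envelopes can help, and whether the logarithmic term in~\eqref{eq:main} can be replaced by a constant.

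\end{document}
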